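\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algcompatible,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Loj}{\L ojasiewicz }

\begin{document}

\title{Query Complexity of Zeroth-order Optimization\\ for Smooth \L ojasiewicz Functions}
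\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many exact function values are needed to minimize a smooth \Loj function of $n$ variables to high accuracy. For every \Loj exponent $\theta\in(\frac34,1)$, we prove that this number is
\begin{align*}
n^{d},\qquad d=\Big\lceil \frac{\theta}{1-\theta}\Big\rceil ,
\end{align*}
up to logarithmic factors. If a query returns all derivatives up to order $q\le d$, it is $n^{d-q}$. The lower bound holds for all adaptive randomized algorithms. The hard instances are polynomials of degree $d$ with a single critical point in the domain, so locating the minimizer of such a polynomial takes almost as many queries as interpolating it. Convex functions, in contrast, need at most about $n^2$ values whatever their exponent.

We also show that for $\theta\le\frac34$ a regularized Newton method converges at a dimension-free linear rate without convexity. Hence $\frac34$ is the exact threshold for dimension-free linear convergence of second-order methods.
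\end{abstract}

\section{Introduction}

A zeroth-order algorithm sees its objective only through function values, and its cost is the number of values it requests. For convex objectives in $\R^n$, about $n^2$ values suffice, with a polylogarithmic dependence on the accuracy \cite{protasov,lsv}.

Without convexity, a standard substitute is the \Loj inequality \cite{loj},
\begin{align}
(f(\x)-f^*)^\theta\le\|\nabla f(\x)\| , \label{eq:loj}
\end{align}
where $f^*$ is the minimum value. It excludes spurious critical points, and up to a constant it holds near each minimizer of an analytic function for some $\theta<1$.

Wang and Feng \cite{wf} analyzed Stochastic Zeroth-order Gradient Descent (SZGD) under this inequality. For $\theta>\frac12$ they obtained the sublinear rate $O(t^{\frac{1-\theta}{1-2\theta}})$ for $\|\x_t-\x_\infty\|$. Their experiments led them to suspect a fundamental relation between this error and the number of function evaluations. We study that relation over all algorithms. When $f$ has bounded higher derivatives, linear convergence is possible, and the question is what it costs. In particular, one may hope for a fixed power of $n$ per digit, as in the convex case. We show that the power grows without bound as $\theta\to1$, and we identify it.

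\subsubsection*{Query Complexity for $\theta>\frac34$}

Let $Q_q(n,\theta,\varepsilon)$ be the number of queries of order $q$ needed to get within distance $\varepsilon$ of a minimizer (Definition \ref{def:Q}). Function values correspond to $q=0$. Let $\theta\in(\frac34,1)$ and $d=\lceil\frac{\theta}{1-\theta}\rceil$. We prove that there is a constant $C=C(\theta)$ such that the following hold for large $n$.
\begin{itemize}[align=left,leftmargin=*]
\item For $0\le q\le d$ and $\varepsilon\le\exp(-\ln^Cn)$,
\begin{align}
\frac{n^{d-q}}{\ln^C n}\;\le\; Q_q(n,\theta,\varepsilon)\;\le\; C\,n^{d-q}\ln\frac1\varepsilon . \label{eq:main}
\end{align}
Thus about $n^4$ function values are necessary and sufficient for $\theta\in(\frac34,\frac45]$, about $n^5$ for $\theta\in(\frac45,\frac56]$, and so on.
\item The lower bound holds for polynomials of degree $d$ that have one critical point and satisfy a Polyak--\Loj inequality on the whole domain. It persists if function values are replaced by arbitrary linear functionals of the coefficients.
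\end{itemize}

\subsubsection*{The Threshold for Second-order Methods}

The value $d=3$ does not occur as a power of the dimension.
\begin{itemize}[align=left,leftmargin=*]
\item For $\theta\le\frac34$, accuracy $\varepsilon$ is reached with $O(\ln\frac1\varepsilon)$ second-order queries, or with $O(n^2\ln\frac1\varepsilon)$ function values. By (\ref{eq:main}), nearly $n^2$ second-order queries are needed as soon as $\theta>\frac34$.
\end{itemize}

\begin{remark}[Summary of contributions]
The main result is the lower bound in (\ref{eq:main}). The matching upper bound is a standard argument with Taylor models. The bound for $\theta\le\frac34$ is the second contribution. Three limitations should be noted. We count queries and not arithmetic. The normalized inequality (\ref{eq:loj}) is imposed on the initial sublevel set, and on the rest of the domain our hard instances satisfy it with a quasi-polynomial constant. Finally, we claim no lower bound for $\theta\le\frac34$.
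\end{remark}

\section{Related Works}

Random finite-difference methods are analyzed in \cite{ns}, and under the Polyak--\Loj inequality ($\theta=\frac12$) in \cite{kozak}. For general $\theta$, the rates in \cite{wf} parallel those of the proximal algorithm \cite{ab}. For cubic regularization \cite{np}, the known rate is linear at $\theta=\frac23$ and sublinear beyond \cite{zwl}. Models of higher order converge quickly once their order is large enough for the growth of the objective \cite{dn,gu}. Davis, Drusvyatskiy and Jiang \cite{ddj} obtain nearly linear local convergence from gradients alone under fourth-order growth, with constants that depend on the function.

Recent lower bounds for exact function values are nearly quadratic in $n$ for convex problems \cite{zzql}; see also \cite{dorn}, and \cite{xy} for stationary points of nonconvex functions. For gradient oracles, the chain construction of \cite{cdhs} spends one dimension per query, so it does not give more than $n$ queries. Hidden paths \cite{aldous,vavasis,hz} give large lower bounds in low dimension, but the higher derivatives of the resulting functions grow with the length of the path.

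The closest lower bounds are those of Yue, Fang and Lin \cite{yfl} for $\theta=\frac12$, and of Masiha, Kiyavash and Thiran \cite{mkt} for other exponents. They concern first-order methods and functions with Lipschitz gradient, and they determine the dependence on the accuracy and the conditioning. Like \cite{mkt}, we impose the inequality on a sublevel set. To our knowledge, no lower bound beyond $n^2$ function values was known for \Loj functions with uniformly bounded derivatives of all orders.

Our construction borrows several ideas. The hidden path goes back to \cite{aldous,vavasis}, and its use in communication complexity appears in \cite{bdn}. Storing a record as the parity of several cells is the principle of the Bloomier filter \cite{ckrt}. Circuits are simulated by low-degree penalties in \cite{br,fghs}. Adding noise to turn linear measurements into short messages is used in \cite{dipw}. The new steps are to read nearly $n^d$ bits with a polynomial of degree only $d$, and to do so without creating any additional critical point.

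\section{Preliminaries}

\subsection{\Loj Functions}

Let $\B\subset\R^n$ be the closed ball of radius $2$ about the origin. Derivatives are measured in the operator norm.

\begin{definition}
\label{def:class}
For $\theta\in[\frac12,1)$, the class $\F(n,\theta)$ consists of the smooth functions $f$ on $\B$ with the following properties, where $f^*=\min_\B f$.
\begin{enumerate}[label=(\roman*)]
\item $\|D^jf\|\le1$ on $\B$ for all $j\ge1$.
\item The set $\mathcal S=\{\x\in\B:f(\x)\le f(\0)\}$ lies in the unit ball.
\item Inequality (\ref{eq:loj}) holds on $\mathcal S$.
\end{enumerate}
\end{definition}

In particular $f(\0)-f^*\le1$. We write $p=\frac1{1-\theta}$, so that $d=\lceil\frac\theta{1-\theta}\rceil$ satisfies $d<p\le d+1$. The next statement is the length estimate of \cite{loj}.

\begin{proposition}
\label{prop:length}
Let $f\in\F(n,\theta)$, $\x\in\mathcal S$, $f(\x)-f^*\le a^p$ and $0\le\rho\le pa$. Then some $\y\in\mathcal S$ with $\|\y-\x\|\le\rho$ satisfies $f(\y)-f^*\le(a-\rho/p)^p$. In particular, $\x$ is within distance $pa$ of a minimizer.
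\end{proposition}

\begin{proof}
The unit-speed curve of steepest descent from $\x$ stays in $\mathcal S$. By (\ref{eq:loj}), $(f-f^*)^{1/p}$ decreases along it at rate at least $1/p$ until a minimizer is reached.
\end{proof}

\subsection{Derivative Estimation}

\begin{definition}
\label{def:Q}
A query of order $q$ at $\x\in\B$ returns $f(\x),Df(\x),\dots,D^qf(\x)$ exactly. We let $Q_q(n,\theta,\varepsilon)$ be the least number of such queries with which some adaptive randomized algorithm, for every $f\in\F(n,\theta)$, outputs with probability at least $\frac23$ a point within distance $\varepsilon$ of a minimizer.
\end{definition}

Let $\x\in\mathcal S$ and $q\le d$. Interpolate each entry of $D^qf$ by a polynomial of degree $d-q$ at the points $\x+\delta\bm\alpha$, where $\bm\alpha$ ranges over the multi-indices with $|\bm\alpha|\le d-q$. This takes $O_d(n^{d-q})$ queries. By Taylor's theorem, it gives all derivatives at $\x$ up to order $d$ with error $O_{n,d}(\delta)$, uniformly over the class. Since the answers are exact, $\delta$ can be as small as we wish.

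\subsection{Conventions and Notations}

The lower bound is built around a large power of two $N$.
\begin{itemize}[align=left,leftmargin=*]
\item A quantity is \emph{polylogarithmic} if its size is at most $\ln^CN$, and \emph{moderate} if its size is at most $\exp(\ln^CN)$. Here $C$ depends only on $d$ and $\theta$. A product of polylogarithmically many moderate numbers, with a common $C$, is moderate.
\item A smooth function on $\R$ is \emph{Gevrey} if its $j$-th derivative is bounded by $C^{j+1}(j!)^2$ for all $j$.
\item We fix a Gevrey step $\psi:\R\to[0,1]$ with $\psi=0$ on $(-\infty,-\frac14]$ and $\psi(s)+\psi(-s)=1$. The normalized integral of $\exp(-1/(1-16s^2))$ over $|s|<\frac14$ is an example.
\item We fix the Gevrey function $b(s)=\exp(1-\frac1{1-64s})$ for $s<\frac1{64}$, with $b(s)=0$ otherwise. It satisfies $b(0)=1$, and $-b'\ge64b$ on $[0,\infty)$.
\end{itemize}

\section{Convergence Analysis for Two Algorithms}

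\subsection{Taylor Models of Degree $d$}

The first method is Algorithm \ref{alg}.

\begin{algorithm}[h]
\caption{Trust region method with interpolated models}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} Dimension $n$; exponent $\theta\in(\frac12,1)$. Set $\x_0=\0$ and $d=\lceil\frac\theta{1-\theta}\rceil$.
\FOR{$t=0,1,2,\dots$}
\STATE Set $\rho_t=\frac12(\frac34)^{t/p}$, and let $\B_t$ be the ball of radius $\rho_t$ about $\x_t$.
\STATE Estimate the Taylor polynomial of degree $d$ at $\x_t$, with error at most $\rho_t^{d+1}/6$ on $\B_t$.
\STATE Let $\y_t$ minimize the estimate over $\B_t$.
\STATE Let $\x_{t+1}$ be whichever of $\x_t,\y_t$ has the smaller value of $f$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:upper}
For $f\in\F(n,\theta)$ with $\theta>\frac12$, Algorithm \ref{alg} satisfies $f(\x_t)-f^*\le(\frac34)^t$. Consequently $Q_q(n,\theta,\varepsilon)=O_\theta(n^{d-q}\ln\frac1\varepsilon)$ for $q\le d$ and $\varepsilon\le\frac12$.
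\end{theorem}

\begin{proof}
Let $a=2\rho_t\le1$ and suppose $f(\x_t)-f^*\le a^p$. Since $d\ge2$, the model differs from $f$ by at most $\rho_t^{d+1}/3$ on $\B_t$. Proposition \ref{prop:length} and $d+1\ge p$ give
\begin{align*}
f(\y_t)-f^*\le\Big(1-\frac1{2p}\Big)^pa^p+\frac23\rho_t^{d+1}\le\Big(e^{-1/2}+\frac1{12}\Big)a^p\le\frac34a^p .
\end{align*}
Induction proves the rate, and Proposition \ref{prop:length} turns it into a bound on the distance.
\end{proof}

\subsection{Regularized Newton Steps for $\theta\le\frac34$}

For a nonnegative function, the third derivative is controlled by the value, the second derivative and the fourth derivative. This observation is classical \cite{fp}, and Nesterov \cite{superfast} uses a convex analogue. It allows us to dispense with cubic models.

\begin{theorem}
\label{thm:newton}
For $\theta\le\frac34$, $q\le2$ and $\varepsilon\le\frac12$, we have $Q_q(n,\theta,\varepsilon)=O(n^{2-q}\ln\frac1\varepsilon)$.
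\end{theorem}

\begin{proof}
We may take $\theta=\frac34$, and in the analysis $f^*=0$. Suppose $\x\in\mathcal S$ and $f(\x)\le a^4$ for a known $a\le1$. We find a point of $\mathcal S$ with value at most $(1-10^{-6})a^4$. Iterating this step proves the theorem.

Expanding $f(\x+\y)+f(\x-\y)\ge0$ for $\|\y\|=a$ gives $\nabla^2f(\x)\succeq-3a^2\I$. Hence $\mathbf A=a^2(\nabla^2f(\x)+4a^2\I)^{-1/2}$ has norm at most $a$. On the unit ball put
\begin{align*}
\phi(\bu)=a^{-4}\big(f(\x+\mathbf A\bu)+2a^2\|\mathbf A\bu\|^2\big),\qquad \mathbf g=\nabla\phi(\0).
\end{align*}
Then $\phi\ge0$, $\phi(\0)\le1$, $\nabla^2\phi(\0)=\I$ and $\|D^4\phi\|\le1$. Since $\phi(\pm\bu)\ge0$, the odd polynomial $\mathbf g^\top\bu+\frac16D^3\phi(\0)[\bu]^3$ is bounded by $2$ on the unit ball. Comparing its values at $\bu$ and $\bu/2$ gives $\|D^3\phi(\0)\|\le48$. Therefore $\frac12\I\preceq\nabla^2\phi\preceq\frac32\I$ for $\|\bu\|\le\frac1{100}$.

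Suppose $\|\mathbf g\|\le\frac1{400}$. By strong convexity, $\phi$ has a critical point $\bu^*$ with $\|\bu^*\|\le\frac1{200}$ and $0\le\phi(\0)-\phi(\bu^*)\le\|\mathbf g\|^2$. The point $\y=\x+\mathbf A\bu^*$ lies in $\mathcal S$, and $\|\nabla f(\y)\|=4a^2\|\mathbf A\bu^*\|\le a^3/50$. By (\ref{eq:loj}), $f(\y)\le a^4/50$. It follows that $\phi(\0)\le\frac12$, so $\x$ itself is good enough.

Otherwise $\bu=-\mathbf g/(600\|\mathbf g\|)$ satisfies $\phi(\bu)\le\phi(\0)-2\cdot10^{-6}$. In this case the step $\mathbf A\bu$ depends uniformly continuously on the first two derivatives, for fixed $n$ and $a$, so sufficiently accurate estimates retain half of the decrease. In both cases it suffices to keep the better of $\x$ and the trial point.
\end{proof}

\section{The Lower Bound}

\begin{theorem}
\label{thm:lower}
Let $d\ge4$ and $1-\frac1d<\theta<1$. There is a constant $C$ such that, for all large $n$, the class $\F(n,\theta)$ contains a family of polynomials of degree at most $d$ with the following properties.
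\begin{enumerate}[label=(\alph*)]
\item Each member has exactly one critical point in $\B$, and satisfies $f-f^*\le\exp(\ln^Cn)\|\nabla f\|^2$ on $\B$.
\item Suppose a randomized algorithm adaptively evaluates linear functionals of $f$ and, for each member, finds the minimizer to within $\exp(-\ln^Cn)$ with probability at least $\frac23$. Then it needs at least $n^d/\ln^Cn$ evaluations.
\end{enumerate}
\end{theorem}

A query of order $q$ consists of at most $(n+1)^q$ linear functionals. Theorems \ref{thm:upper}--\ref{thm:lower} therefore give the following.

\begin{corollary}
The bounds (\ref{eq:main}) hold for every $\theta\in(\frac34,1)$. For $q\ge2$, one has $Q_q(n,\theta,\varepsilon)=O(\ln\frac1\varepsilon)$ uniformly in $n$ if and only if $\theta\le\max\{\frac34,\frac q{q+1}\}$.
\end{corollary}

Section \ref{sec:chain} constructs a search problem on about $N^d$ bits that needs about $N^d$ bits of communication. Section \ref{sec:smooth} encodes it in a smooth function. Section \ref{sec:degree} replaces this function by a polynomial of degree $d$ in about $N$ variables. Section \ref{sec:finish} turns an optimization algorithm into a communication protocol.

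\subsection{A Hidden Chain}
\label{sec:chain}

Put $M=N^d$, $T=M/16$, $L=\log_2M$ and $\ell=L^2$. The input consists of two \emph{banks}, numbered $0$ and $1$. Each bank has $L$ tables. Each table has $M$ cells, with addresses in $\{\pm1\}^L$, and each cell holds a word in $\{\pm1\}^{4\ell+L}$. A \emph{key} $\s\in\{\pm1\}^\ell$ is a list of $L$ addresses, one for each table. Its \emph{record} in a bank is the coordinatewise product of the $L$ words it addresses.

The input is \emph{valid} if there are keys $\s_j$, $|j|\le4T+1$, with $\s_0=\s_1=\one$, such that:
\begin{itemize}
\item for $|j|\le4T$, the record of $\s_j$ in bank $j\bmod2$ is $(\one,\bm\tau(j),\s_{j-1},\s_{j+1})$, where the first block has length $2\ell$ and $\bm\tau(j)\in\{\pm1\}^L$ is defined by $j+8T=\sum_{i=0}^{L-1}2^i\frac{1+\tau_i}2$;
\item no other record begins with $2\ell$ ones.
\end{itemize}
The task is to output $\s_T$. On an invalid input every output is accepted.

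Records are spread over several cells for a reason. If each were kept in one cell, one could sample $\sqrt T$ cells, pick the best link found, and walk about $\sqrt T$ steps from there.

\begin{lemma}
\label{lem:tree}
A randomized algorithm that reads at most $T-2$ cells succeeds with probability $o(1)$ on some valid input.
\end{lemma}

\begin{proof}
Draw the keys uniformly, subject to $\s_0=\s_1=\one$ and to the condition that keys of equal parity share no cell. Then draw the words uniformly, subject to the prescribed records. Any other key uses either an unconstrained cell or a nonempty proper subset of the cells of some $\s_j$, so its record is uniform. The input is therefore valid with probability at least $1-2^{1-\ell}$. It suffices to bound the probability that a deterministic algorithm outputs $\s_T$.

The word in a newly read cell is uniform and independent of the keys and the past, unless that cell is the last unread cell of some $\s_j$ with $|j|\le4T$. In that case we say the read \emph{completes} $\s_j$, and the word is forced. Consider a modified run in which the $i$-th word is forced only if the read completes a key with $|j|\le i$, and is uniform otherwise. In this run, the first $i$ words depend only on independent randomness and on the keys with $|j|\le i+1$.

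The two runs agree unless, in the modified run, some $\s_j$ is completed within the first $|j|-1$ reads. The positions of those reads depend only on independent randomness and on keys of smaller $|j|$. Given these, the $L$ addresses of $\s_j$ are independent, and each is uniform over at least $M/2$ values. So the event has probability at most $(2T/M)^L=M^{-3}$ for each $j$. Likewise, the output of the modified run involves only keys with $|j|<T$, and equals $\s_T$ with probability at most $(2/M)^L$. A union bound finishes the proof.
\end{proof}

We use the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and Pitassi, in the case of the inner product.

\begin{theorem}[\cite{cfkmp}]
\label{thm:lift}
There is a constant $c$ such that the following holds for large $m$ and $\beta=\lceil c\log_2m\rceil$. Consider any search problem on $\{\pm1\}^m$. Let Alice hold $\bm\alpha_1,\dots,\bm\alpha_m\in\{0,1\}^\beta$, let Bob hold $\bm\alpha_1',\dots,\bm\alpha_m'\in\{0,1\}^\beta$, and let the $i$-th input sign be $(-1)^{\langle\bm\alpha_i,\bm\alpha_i'\rangle}$. If a public-coin protocol with $k$ bits of communication solves the problem with worst-case error at most $\frac25$, then a randomized algorithm reading $O(k+1)$ signs solves it with worst-case error at most $\frac12$.
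\end{theorem}

From now on every sign in the tables is shared between Alice and Bob in this way. By Lemma \ref{lem:tree} and Theorem \ref{thm:lift},
\begin{align}
\text{finding $\s_T$ on valid inputs with error $\tfrac25$ takes $\Omega(N^d)$ bits of communication.}\label{eq:cc}
\end{align}

\subsection{A Smooth Function That Follows the Chain}
\label{sec:smooth}

Let $h\in\R$ and $\z=(\z^0,\z^1)\in\R^\ell\times\R^\ell$, and write $t=Th+\frac12$. A valid input defines a smooth curve $\bm\gamma(t)\in[-1,1]^{2\ell}$. For $|t-j|\le\frac34$, block $j\bmod2$ of $\bm\gamma(t)$ is $\s_j$, and the other block is
\begin{align*}
\s_{j-1}+\psi\big(\sin\tfrac{\pi(t-j)}2\big)(\s_{j+1}-\s_{j-1}).
\end{align*}
On $[j+\frac14,j+\frac34]$ the two applicable formulas agree, and the curve is constant with blocks $\s_j$ and $\s_{j+1}$. In particular $\bm\gamma(\frac12)=\one$, and $\z^\circ:=\bm\gamma(T+\frac12)$ has $\s_T$ as a block. With $\kappa=T^{-4}$, the landscape we want is
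\begin{align*}
H(h,\z)=h^2-(2h+7)\,b\big(\|\z-\bm\gamma(t)\|^2\big)+\kappa\|\z-\one\|^2 .
\end{align*}
Away from the curve it slopes to $(0,\one)$, and along the curve it slopes to $(1,\z^\circ)$. We now produce $H$ from an expression in which the input appears only through multilinear forms of degree $d$.

\paragraph{Reading the tables.}
Split $\z^e$ into $L$ addresses, one for each table of bank $e$. Split each address into $d$ parts of $\log_2N$ coordinates. To a part $\bar\z$ associate the vector $\bu\in[0,1]^N$ with entries
\begin{align*}
u_{\mathbf a}=\prod_i\psi\big(a_i\bar z_i-\tfrac14\big),\qquad \mathbf a\in\{\pm1\}^{\log_2N}.
\end{align*}
It has at most one nonzero entry. If all $|\bar z_i|\ge\frac12$, it is the unit vector indexed by the signs of $\bar\z$.

Fix a table, a position in the word, one of the $\beta$ coordinates, and a player. As the address varies, that player's bits form a tensor $A\in\{\pm1\}^{N\times\dots\times N}$ of order $d$, with $+1$ for the bit $1$ and $-1$ for the bit $0$. There are polylogarithmically many such tensors. For each one introduce variables $\y_A\in\R^N$. Let $\bu^1,\dots,\bu^d$ be the vectors associated with the address for its table, and put
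\begin{align*}
\mathbf Y_A(\z)=A(\bu^1,\dots,\bu^{d-1},\cdot)\in[-1,1]^N,\qquad \alpha_A=\psi(\y_A^\top\bu^d).
\end{align*}
Write $\y$ and $\mathbf Y$ for the concatenations. Suppose $\|\y-\mathbf Y(\z)\|_\infty\le\frac34$ and all $|z^e_i|\ge\frac12$. Then, for tensors of bank $e$, $\alpha_A$ is exactly the player's bit at the address given by the signs of $\z^e$.

The penalty $\|\y_A-\mathbf Y_A\|^2$ appears to have degree $2d-2$ in the vectors $\bu^i$. However, each $\bu^i$ has at most one nonzero entry and the entries of $A$ are signs, so
\begin{align}
\|\y_A-\mathbf Y_A\|^2=\|\y_A\|^2-2A(\bu^1,\dots,\bu^{d-1},\y_A)+N\prod_{i<d}\|\bu^i\|^2 . \label{eq:read}
\end{align}
The last term does not depend on the input. This identity is what yields the sharp power $n^d$.

\paragraph{Decoding.}
For bank $e$ and each position in the word, multiply the numbers $1-2\alpha_A\alpha_{A'}$ over all $L$ tables and all $\beta$ coordinates, where $A,A'$ are the corresponding tensors of Alice and Bob. This gives a vector $(\mathbf c,\bm\tau,\s^-,\s^+)\in[-1,1]^{4\ell+L}$. When the bits are read exactly, it is the record of the key $\mathrm{sign}(\z^e)$. For $0\le m<L$ put
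\begin{align*}
E_m=\exp\Big(\frac{\mathrm i\pi(t+8T)}{2^m}\Big)\prod_{i=0}^{L-1}\Big(\frac{1-\tau_i}2+\frac{1+\tau_i}2\exp(-\mathrm i\pi2^{i-m})\Big).
\end{align*}
Then $|E_m|\le1$, and $E_m=\exp(\mathrm i\pi(t-j)/2^m)$ when $\bm\tau=\bm\tau(j)$. Define
\begin{align*}
\Theta^e={}&\prod_i\psi\big((z_i^e)^2-\tfrac12\big)\cdot\prod_i\frac{1+c_i}2\cdot\prod_m\psi(\mathrm{Re}\,E_m)\\
&\cdot b\Big(\sum_i\big(z_i^e-2\psi(z_i^e)+1\big)^2+\big\|\z^{1-e}-\s^--\psi(\mathrm{Im}\,E_1)(\s^+-\s^-)\big\|^2\Big).
\end{align*}
As a function of $\bxi=(h,\z,\y)$, $\Theta^e$ does not depend on the input. Let $\mathcal K=\{\|\bxi\|_\infty\le3\}$.

\begin{lemma}
\label{lem:decode}
If the input is valid, $\bxi\in\mathcal K$ and $\|\y-\mathbf Y(\z)\|_\infty\le\frac34$, then $\Theta^0+\Theta^1=b(\|\z-\bm\gamma(t)\|^2)$.
\end{lemma}

\begin{proof}
For $|s|\le8T$ let $\chi(s)=\prod_{m<L}\psi(\cos(\pi s/2^m))$. The factor $m=0$ vanishes unless $s$ is within $0.6$ of an even integer. If that integer is an odd multiple of $2^m$, the factor $m$ vanishes. If it is zero, all factors with $m\ge1$ equal one. Thus $\chi(s)=\psi(\cos\pi s)$ for $|s|\le1$, and $\chi(s)=0$ for $|s|\ge0.6$. Hence $\sum_{|j|\le4T}\chi(t-j)=1$, and it suffices to prove
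\begin{align*}
\Theta^e=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\chi(t-j)\,b(\|\z-\bm\gamma(t)\|^2).
\end{align*}
At most one term on the right is nonzero. If term $j$ is nonzero, then $\|\z^e-\s_j\|<\frac18$. The first product in $\Theta^e$ is then one, the record of $\s_j$ is read exactly, and equality follows. Conversely, suppose $\Theta^e\ne0$. The first product forces all $|z_i^e|>\frac12$, so the record of $\mathrm{sign}(\z^e)$ is read exactly. The second forces this key to be some $\s_j$ of parity $e$. The remaining factors show that term $j$ is nonzero.
\end{proof}

Take the moderate number $\mu=2+13\max_{\mathcal K}\|\nabla(\Theta^0+\Theta^1)\|$, and define
\begin{align*}
G(\bxi)&=h^2-(2h+7)(\Theta^0+\Theta^1)+\kappa\|\z-\one\|^2+\mu\|\y-\mathbf Y(\z)\|^2,\\
\mathcal U&=\big\{|h-1|\le\tfrac1{4T},\ \|\z-\z^\circ\|\le\tfrac1T,\ \|\y-\mathbf Y(\z^\circ)\|_\infty\le\tfrac12\big\}.
\end{align*}
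We will later add barriers near the boundary of $\mathcal K$. To allow for them, call $\bm\omega$ \emph{outward} at $\bxi$ if $\omega_i\xi_i\ge0$ for all $i$, and $\omega_i=0$ whenever $|\xi_i|\le2$.

\begin{lemma}
\label{lem:benign}
For a valid input, $\nabla^2G\succeq\I$ on $\mathcal U$. If $\bxi\in\mathcal K$ and $\|\nabla G(\bxi)+\bm\omega\|\le T^{-9}$ for some outward $\bm\omega$, then $\bxi\in\mathcal U$.
\end{lemma}

\begin{proof}
On $\mathcal U$ both $\bm\gamma$ and $\mathbf Y$ are constant, and $G=H+\mu\|\y-\mathbf Y\|^2$. The Hessian is therefore $\mathrm{diag}(2,\,1152\,\I,\,2\mu\I)+o(1)$. This proves the first claim.

For the second, suppose some $|y_i-Y_i|>\frac12$. Then $\omega_i$ is zero or has the sign of $y_i-Y_i$, and the choice of $\mu$ makes that component of $\nabla G+\bm\omega$ larger than one in size. Hence $\|\y-\mathbf Y\|_\infty\le\frac12$, the $\y$-part of $\bm\omega$ vanishes, and $G=H+\mu\|\y-\mathbf Y\|^2$ near $\bxi$. Now $2\mu\|\y-\mathbf Y\|\le T^{-9}$ and $\|D\mathbf Y\|\le N$, so
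\begin{align*}
\|\nabla H+\bm\omega\|\le(N+1)T^{-9}\le\kappa^2 .
\end{align*}
Put $\bm\zeta=\z-\bm\gamma(t)$, and evaluate $b,b'$ at $\|\bm\zeta\|^2$. We have
\begin{align}
\nabla_\z H=2(2h+7)|b'|\bm\zeta+2\kappa(\z-\one). \label{eq:gradz}
\end{align}
If $|z_i|>2$, neither $\omega_i$ nor the first term in (\ref{eq:gradz}) opposes the second, whose $i$-th entry has size at least $2\kappa$. This is impossible, so the $\z$-part of $\bm\omega$ vanishes. Then (\ref{eq:gradz}) gives $b\|\bm\zeta\|=O(\kappa\sqrt\ell)$.

Next differentiate along $(1,T\bm\gamma'(t))$, which keeps $\bm\zeta$ fixed. This gives $2(h-b)+\omega_h=O(\kappa T\ell)$. As $0\le b\le1$, it follows that $\omega_h=0$ and $|h-b|=o(T^{-2})$.

If $b<T^{-2}$, then $|h|\le2T^{-2}$, so $\bm\gamma(t)=\one$ and $\bm\zeta=\z-\one$. Also $\|\bm\zeta\|\ge\frac1{16}$, because $b$ is small. By (\ref{eq:gradz}), $\|\nabla_\z H\|\ge\kappa/8$, a contradiction. Therefore $b\ge T^{-2}$. This gives $\|\bm\zeta\|=O(\sqrt\ell\,T^{-2})$, then $b=1-O(\ell T^{-4})$, and then $|h-1|\le T^{-2}$. Hence $\bxi\in\mathcal U$.
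\end{proof}

\subsection{Reduction to Degree $d$}
\label{sec:degree}

By (\ref{eq:read}), $G(\bxi)=P(\bm\varphi(\bxi))$, where
\begin{align*}
P=\varphi_0-2\mu\sum_AA(\bu^1,\dots,\bu^{d-1},\y_A).
\end{align*}
Here $\varphi_0$ is the sum of all the other terms of $G$, and $\bm\varphi$ lists $\varphi_0$ and the entries of all $\bu^i$ and $\y_A$. The map $\bm\varphi$ does not depend on the input. The polynomial $P$ has degree $d$, and each of its terms is known to at least one player.

\begin{lemma}
\label{lem:net}
Let $1/\delta'$ be moderate. There are a polylogarithmic $D$ and maps $\mathbf Q_0,\dots,\mathbf Q_{D-1}$, each consisting of at most $N\ln^CN$ quadratic forms with moderate coefficients, such that the vectors $\w^0=(\lambda,\bxi)$ and $\w^{l+1}=\mathbf Q_l(\w^l)$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item all $\w^l$ are uniformly moderate for $|\lambda|\le1$ and $\bxi\in\mathcal K$;
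\item $\|\w^D-\bm\varphi\|_{C^2(\mathcal K)}\le\delta'$ for $\lambda=1$.
\end{enumerate}
\end{lemma}

The proof is in Section \ref{sec:net}. We will use the following consequence of the chain rule several times. A composition of polylogarithmically many quadratic maps with moderate coefficients has moderate derivatives up to order three wherever all intermediate values are moderate.

Put $\delta=T^{-9}/5$, and fix $\delta'$ so that $P(\w^D(1,\cdot))$ is within $\delta$ of $G$ in $C^2(\mathcal K)$. Call the entries $w_i$ of $\w^0,\dots,\w^D$ \emph{gates}. Let
\begin{align*}
\eta=2^{-D-4},\qquad \mathcal Q=\{|\lambda|\le1+4\eta\}\times\mathcal K .
\end{align*}
Since $\w^l$ is homogeneous of degree $2^l$, there is a moderate $B\ge1$ such that all gates are bounded by $B/2$ on $\mathcal Q$. Give the gate $\lambda$ the threshold $B_i=1+\eta$, each entry of $\bxi$ the threshold $B_i=\frac52$, and every other gate the threshold $B_i=B$. Choose $D'$ so that $R:=2^{D'+1}\in[8N/\eta,16N/\eta]$.

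Now regard the gates as independent variables. For each gate add variables $a_{i,1},\dots,a_{i,D'}$, and write $a_{i,0}=w_i/B_i$. Let $\mathbf F$ be the vector of all \emph{residuals}
\begin{align*}
\w^{l+1}-\mathbf Q_l(\w^l),\qquad a_{i,l+1}-a_{i,l}^2 .
\end{align*}
There are at most $N\ln^{C_0}N$ variables, for some constant $C_0$. Given $n$, let $N$ be the largest power of two with $N\ln^{C_0}N\le n$. Append unused variables, each being its own residual, to obtain a vector of variables $\w\in\R^n$. Define
\begin{align}
S=K\|\mathbf F\|^2+\sum_ia_{i,D'}^2,\qquad V=S+\nu(\lambda-1)^2,\qquad g=V+P(\w^D)+Z. \label{eq:g}
\end{align}
Here $Z$ is a small polynomial of degree at most $d$, which will be random in Section \ref{sec:finish}. Since $V$ is quartic and $d\ge4$, the degree of $g$ is at most $d$.

\begin{proposition}
\label{prop:g}
There are moderate $\nu,K_0,\Lambda\ge1$ with the following property. Let $1/r\ge\Lambda$ be moderate and put $K=K_0r^{4-d}$. There is $\sigma>0$, with $1/\sigma$ moderate, such that for every valid input and every $Z$ with coefficients bounded by $\sigma$, the following hold on the ball $\|\w\|\le2/r$.
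\begin{enumerate}[label=(\roman*)]
\item $g(\0)-g^*\le\Lambda$, where $g^*$ is the minimum over the ball, and $g(\w)\le g(\0)$ implies $\|\w\|\le\Lambda$.
\item $g$ has exactly one critical point, and its $\z$-part is within $1/T$ of $\z^\circ$.
\item $g-g^*\le\Lambda\|\nabla g\|^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
The numbers $\Lambda_0,\Lambda_1,\dots$ below are moderate and independent of $K_0$, $r$ and the input. Let $\Lambda_0-2$ bound the $C^3(\mathcal Q)$ norm of $P(\w^D(\lambda,\bxi))$, and put $\nu=100\Lambda_0^2/(\delta\eta)$. We take $K_0$ sufficiently large, and $\sigma$ sufficiently small once $r$ is given.

\emph{Step 1: growth of $S$.} Let $\rho=\max_i|w_i|/B_i$, the maximum being over gates. We claim that
\begin{align}
\rho\ge1+\eta\quad\Longrightarrow\quad S\ge(\eta/8)^2K\rho^4. \label{eq:growth}
\end{align}
Suppose not, and drop the index $i$ at which $\rho$ is attained. Every residual then has size less than $\eta\rho^2/8$. Put $c=1-\eta/8$, so that $c\rho\ge\sqrt\rho$. By induction, $|a_l|\ge\rho$ and $a_{l+1}\ge ca_l^2$. Hence $ca_{D'}\ge(c\rho)^{R/2}$ and
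\begin{align*}
S\ge a_{D'}^2\ge\rho^{R/2}\ge e^N\rho^4\ge K\rho^4,
\end{align*}
since $K$ is moderate. This contradiction proves (\ref{eq:growth}). Backward induction from $|a_{i,D'}|\le\sqrt S$ gives $|a_{i,l}|\le2+\sqrt S$ for all $l\ge0$. Therefore
\begin{align}
\|\w\|\le\Lambda_1\sqrt{1+V}. \label{eq:size}
\end{align}

\emph{Step 2: points where $V$ is large.} Give the entries of $\w^l$ the weight $2^l$. Give $a_{i,l}$ a weight $2^l$ times that of $w_i$, and give unused variables the weight $1$. Let $\mathcal E$ be the weighted Euler operator, that is, the sum over all variables $v$ of $\mathrm{weight}(v)\,v\,\partial_v$. Every residual is weighted homogeneous, so $\mathcal ES\ge2S$, whatever the value of $K$.

We have $|P|+|\mathcal EP|\le\Lambda_2\max(1,\rho)^d$. On the ball, $\rho^d\le(2/r)^{d-4}\rho^4$. Since $K=K_0r^{4-d}$, (\ref{eq:growth}) gives $|P|+|\mathcal EP|\le S/2+2^d\Lambda_2$ for large $K_0$. Also $\mathcal E(\lambda-1)^2\ge(\lambda-1)^2-1$, and $|Z|+|\mathcal EZ|\le1$ for small $\sigma$. Thus, for some $\Lambda_3\ge1$,
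\begin{align}
\tfrac12V-\Lambda_3\le g\le2V+\Lambda_3,\qquad \mathcal Eg\ge V-\Lambda_3 . \label{eq:euler}
\end{align}
As $V(\0)=\nu$, item (i) follows from (\ref{eq:size}) and (\ref{eq:euler}). In particular the minimum is attained at an interior critical point.

If $V\ge2\Lambda_3$, then $g-g^*\le3V$ and $\mathcal Eg\ge V/2$. The weights are moderate, so (\ref{eq:size}) gives $\|\nabla g\|\ge\sqrt V/\Lambda_4$. Such a point is not critical, and it satisfies (iii).

\emph{Step 3: points where $V\le2\Lambda_3$.} Use the coordinates $(\lambda,\bxi,\e)$, where $\e=\sqrt K\,\mathbf F$. The residuals are triangular, so $\w$ is a polynomial function $\w(\lambda,\bxi,\e)$. When $\e=\0$ we have $a_{i,D'}^2=(w_i/B_i)^R$.

Let $\mathcal Q'\subset\mathcal Q$ be the box on which $(w_i/B_i)^R\le4\Lambda_3$ for every entry $w_i$ of $(\lambda,\bxi)$. Put $\mathcal D=\mathcal Q'\times\{\|\e\|^2\le2\Lambda_3\}$. We claim that $V\le2\Lambda_3$ implies $(\lambda,\bxi,\e)\in\mathcal D$ for large $K_0$. Indeed, (\ref{eq:growth}) gives $\rho<1+\eta$, so $(\lambda,\bxi)\in\mathcal Q$. All variables are moderate by (\ref{eq:size}). Propagating the residuals through the layers shows that $\w$ is within $\Lambda_5/\sqrt K$ of $\w(\lambda,\bxi,\0)$, and the claim follows.

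On $\mathcal Q'$ the vector $\w(\lambda,\bxi,\0)$ is moderate. So on $\mathcal D$ the derivatives of $\w$ up to order three, with respect to $(\lambda,\bxi,\mathbf F)$, have moderate bounds independent of $K$. For gates outside $\w^0$ we have $|w_i/B_i|\le\frac12$ at $\e=\0$, so their terms $(w_i/B_i)^R$ have $C^2$ norm at most $e^{-N}$. Hence, for large $K_0$ and small $\sigma$, $g$ is within $\delta$ in $C^2(\mathcal D)$ of
\begin{align}
P(\w^D(\lambda,\bxi))+\nu(\lambda-1)^2+\Big(\frac\lambda{1+\eta}\Big)^R+\sum_i\Big(\frac{2\xi_i}5\Big)^R+\|\e\|^2 . \label{eq:reduced}
\end{align}
The $R$-th powers in (\ref{eq:reduced}), with their first two derivatives, are at most $e^{-N}$ for $|\lambda|\le1$ and for $|\xi_i|\le2$, respectively.

Write $\nabla'$ for the gradient in the new coordinates, and suppose $\|\nabla'g\|\le\delta$ at a point of $\mathcal D$. For $|\lambda|>1$, the derivatives of the second and third terms in (\ref{eq:reduced}) have the same sign. The $\lambda$-component of the gradient therefore forces $|\lambda-1|\le\Lambda_0/\nu$. For such $\lambda$, the first term is within $2\delta$ of $G$ in $C^2(\mathcal K)$. The $\bxi$-component now gives $\|\nabla G+\bm\omega\|\le5\delta$ for an outward $\bm\omega$. By Lemma \ref{lem:benign}, the point lies in the convex set
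\begin{align*}
\mathcal C=\{|\lambda-1|\le\Lambda_0/\nu\}\times\mathcal U\times\{\|\e\|^2\le2\Lambda_3\}\subset\mathcal D .
\end{align*}
On $\mathcal C$, the Hessian of (\ref{eq:reduced}) has $\bxi$-block at least $(1-2\delta)\I$, $\lambda$-entry at least $2\nu-\Lambda_0$, mixed block of norm at most $\Lambda_0$, and $\e$-block $2\I$. So $g$ is $\frac12$-strongly convex on $\mathcal C$ in the new coordinates. All critical points lie in $\mathcal C$, and (ii) follows.

Strong convexity also gives $g-g^*\le\|\nabla'g\|^2$ when $\|\nabla'g\|\le\delta$. At the other points with $V\le2\Lambda_3$, we have $g-g^*\le6\Lambda_3\le6\Lambda_3\delta^{-2}\|\nabla'g\|^2$. Finally $\|\nabla'g\|\le\Lambda_6\|\nabla g\|$ by the chain rule, which proves (iii).
\end{proof}

\subsection{From Queries to Communication}
\label{sec:finish}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
The family consists of the polynomials
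\begin{align*}
f(\x)=c\,r^d\,g(\x/r),
\end{align*}
for all valid inputs and all $Z$ allowed in Proposition \ref{prop:g}. We choose $c$ first and $r$ afterwards.

The only term of $g$ that grows with $1/r$ is $K_0r^{4-d}\|\mathbf F\|^2$, and it has degree four. So the coefficients of $r^dg(\x/r)$ have a moderate bound independent of $r$. We can therefore fix $c$, with $1/c$ moderate and independent of $r$, so that item (i) of Definition \ref{def:class} holds. Item (ii) holds because $r\Lambda\le1$. On $\mathcal S$, Proposition \ref{prop:g} gives
\begin{align*}
(f-f^*)^\theta\le(cr^d)^\theta\Lambda^{\theta-1/2}(g-g^*)^{1/2}\le c^{\theta-1}\Lambda^\theta\,r^{1-d(1-\theta)}\,\|\nabla f\| .
\end{align*}
The power of $r$ is positive, because $\theta>1-\frac1d$. Hence a moderate $1/r$ makes the prefactor at most one, and $f\in\F(n,\theta)$. Property (a) follows from Proposition \ref{prop:g}. Moreover, if $\x$ is within $r/2$ of the minimizer, then the signs of its $\z$-coordinates are $\z^\circ$, which reveals $\s_T$.

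For (b), take an algorithm that reaches accuracy $r/2$ with $k$ functionals. We may assume $k\le n^d$. Let $Z$ have independent centered Gaussian coefficients with standard deviation $\sigma/N$. They are all bounded by $\sigma$ with probability $1-o(1)$. So on every valid input the algorithm reveals $\s_T$ with probability at least $\frac23-o(1)$.

Identify polynomials with their coefficient vectors. By (\ref{eq:g}), $g=g_{\rm A}+g_{\rm B}+Z$, where Alice knows $g_{\rm A}$, Bob knows $g_{\rm B}$, and both have moderate norm. A linear functional of $f$ is an inner product $\langle\mathbf v,g\rangle$. Applying the Gram--Schmidt process as the algorithm runs, we may assume that its successive vectors $\mathbf v$ are orthonormal. Given the past, the next answer is then Gaussian, with mean $\langle\mathbf v,g_{\rm A}\rangle+\langle\mathbf v,g_{\rm B}\rangle$ and standard deviation $\sigma/N$.

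The players simulate the algorithm with public coins. For each $\mathbf v$, they announce their two inner products, rounded to multiples of $\sigma/(N^2n^d)$, and add a fresh public Gaussian of standard deviation $\sigma/N$. This takes polylogarithmically many bits. Rounding changes the law of each answer by $O(1/(Nn^d))$ in total variation, and so changes the law of the whole run by $O(1/N)$. The protocol therefore finds $\s_T$ with error at most $\frac25$.

By (\ref{eq:cc}), $k\ge N^d/\ln^CN$. Since $N\ge n/(2\ln^{C_0}n)$, the theorem follows after enlarging $C$.
\end{proof}

\section{Proof of Lemma \ref{lem:net}}
\label{sec:net}

\begin{proof}
Call the functions $1$, $\xi_i$, $\cos(\pi t/2^m)$ and $\sin(\pi t/2^m)$, for $0\le m<L$, \emph{features}. The formulas of Section \ref{sec:smooth} compute $\bm\varphi$ from the features in a bounded number of rounds. Each round performs at most $N\ln^CN$ operations of three kinds:
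\begin{itemize}
\item a linear combination with moderate coefficients;
\item a product of polylogarithmically many real or complex factors;
\item an application of $\psi$ or $b$ to a quantity of polylogarithmic size on $\mathcal K$.
\end{itemize}
All intermediate functions have moderate $C^3(\mathcal K)$ norms. Consequently, if the features, $\psi$ and $b$ are replaced by $C^2$ approximations of sufficiently small error $\delta''$, the result changes in $C^2$ by at most a moderate multiple of $\delta''$. This multiple does not depend on the approximations. Fix $\delta''$, with $1/\delta''$ moderate, so that the change is at most $\delta'$.

We first generate the features. Let $J$ be a sufficiently large moderate power of two, and now put $t=Th+\lambda/2$. With $\log_2J$ layers of quadratic forms, repeated squaring produces
\begin{align*}
\lambda^J,\qquad \lambda^{J-1}\xi_i,\qquad \Big(\lambda+\frac{\mathrm i\pi t}{2^mJ}\Big)^J ,
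\end{align*}
where complex numbers are stored as pairs. For $|\lambda|\le1$ and $\bxi\in\mathcal K$, the complex base has modulus at most $1+O(T^2/J^2)$, so all intermediate values are bounded. For $\lambda=1$, these functions approximate the features in $C^2$ with error $T^{O(1)}/J\le\delta''$.

Next let $\phi$ be $\psi$ or $b$, and let $a\ge1$ be polylogarithmic. The $j$-th derivative of $s\mapsto\phi(a\cos s)$ is bounded by $C(Ca)^j(j!)^2$. Its $m$-th Fourier coefficient is therefore $O(\exp(-c\sqrt{m/a}))$. Truncating the Chebyshev series gives a polynomial of polylogarithmic degree, with moderate coefficients, that approximates $\phi$ within $\delta''$ in $C^2([-a,a])$.

After this replacement, each operation is computed by binary product trees in $O(\ln\ln N)$ layers, using polylogarithmically many gates. We multiply by the gate representing the constant $1$ to carry values to the next layer and to make every expression a quadratic form. This gives (b) and the bounds on depth and width. Finally, $O(\ln\ln N)$ quadratic layers with moderate coefficients raise a moderate bound to at most a polylogarithmic power. This gives (a).
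\end{proof}

\section{Conclusion}

For smooth \Loj functions with $\theta>\frac34$, high accuracy costs $n^{\lceil\theta/(1-\theta)\rceil}$ function values, up to logarithmic factors. The exponent that sets the sublinear rate of SZGD thus also sets the power of the dimension that any uniformly linearly convergent method must pay. For $\theta\le\frac34$, second-order information is enough. It remains open whether the same lower bound holds at accuracy $n^{-C}$, and how the complexity behaves at intermediate accuracies.

\end{document}
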